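# Minimax estimation of policy-targeted treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy-targeted conditional average treatment effect (PT-CATE) of Frauen et al. (2025) is the function in a restricted model class that minimizes a weighted sum of CATE error and policy regret. In this paper, we ask how accurately this estimand can be learned from data. We prove that it is much harder to estimate than the CATE it summarizes, however smooth the model class is. For a $\beta$-Hölder CATE in $d$ dimensions and a smoothness ball of any integer order $s>\beta$, the minimax error on the squared scale is of exact order
$$n^{-\beta/(2\beta+d)}(\log n)^{-(\beta+d)/(2\beta+d)}.$$
Without retargeting, it is at most of order $n^{-2\beta/(2\beta+d)}$. Any positive weight on decisions therefore halves the exponent, even under an error measure that charges nothing for wrong decisions. The lower bound extends to kernel balls and norm-constrained neural networks. We also show that direct minimization of the empirical objective converges to an $\ell_0$-penalized regression, which can erase a constant treatment effect entirely. Finally, we construct a two-stage learner that attains the minimax rate.

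## 1 Introduction

Treatment decisions are often made by fitting a simple model to the conditional average treatment effect (CATE) and treating wherever the fit is positive. If the model is misspecified, the best fit need not give the best decisions. Frauen et al. [1] therefore proposed a new estimand, the *policy-targeted CATE (PT-CATE)*, which puts weight $1-\gamma$ on squared error and weight $\gamma$ on policy value.

However, the statistical cost of this change of estimand is unknown. For $\gamma=0$ and a convex class, the estimand is a projection of the CATE, so it is never harder to estimate than the CATE. One might expect the same for the PT-CATE, which lies in the same class. In this paper, *we show that this fails for every $\gamma\in(0,1)$, and we determine by exactly how much.*

**Intuition:** *Why can a smooth summary be harder to estimate than the whole CATE?* Suppose the best smooth fit is a small constant $t>0$, while scattered subgroups suffer a total harm $m$ from treatment. Reporting $0$ instead of $t$ costs $t^2$ in squared error. But an arbitrarily small perturbation of $0$ can have any sign pattern, so it can spare these subgroups. The PT-CATE therefore drops from $t$ to $0$ when $\gamma m$ passes $(1-\gamma)t^2$. If the data determine $m$ only up to $\rho$, they cannot detect a drop of size $\sqrt\rho$.

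Our **contributions** are: (i) We identify the large-sample limit of direct PT-CATE minimization and show that it can be wrong even in a well-specified model. (ii) We prove a lower bound for all estimators, with half the exponent of CATE estimation. (iii) We construct a learner that matches this bound, including the logarithm. It rests on a flattening lemma that simplifies the zero set of a function without leaving the model class.

## 2 Related work

**CATE estimation.** Two-stage learners such as the DR-learner [2] can attain the regression rate $n^{-2\beta/(2\beta+d)}$ of Stone [3]. Minimax rates with unknown nuisance functions are studied in [4, 5]. The target in these works does not depend on a decision rule.

**Policy learning.** Without a margin condition, the minimax regret over Hölder classes is $n^{-\beta/(2\beta+d)}$; see [6] for classification and [7, 8] for treatment choice. This exponent equals ours, but those lower bounds do not imply ours. They use effects so small that the estimate $0$ has error $O(n^{-2\beta/(2\beta+d)})$ in our sense. Kitagawa et al. [9] study which surrogate losses remain consistent for constrained policy classes.

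**Nonsmooth functionals.** We borrow two tools from the estimation of $L_1$ norms [10, 11, 12]: priors with matching moments, and the Fourier approximation of the absolute value used by Lepski et al. [10]. We claim no novelty for these ingredients, and we prove the multiscale version that we need. The counting step in our flattening lemma is modeled on mean porosity arguments [13].

**CATE estimation vs. decision-making.** The closest work is [1]. It shows that the population objective is the same for all standard pseudo-outcomes, and it bounds the effect of nuisance errors for a fixed sigmoid approximation. Neither result involves sampling error in the second stage. Overfitting limits of regularized classifiers are analyzed variationally in [14].

**Research gap:** We know of no earlier convergence rate or lower bound for estimating the PT-CATE from a sample.

## 3 Problem setup

### 3.1 Setting

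**Data:** We observe $n$ independent copies of $(X,A,Y)$ with a binary treatment $A$. We assume consistency and ignorability. The CATE is then $\tau=\mu_1-\mu_0$, where $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. The propensity score is $\pi_b$.

**Assumption 3.1** (The model $\mathcal P_\beta$). (i) $X$ is uniform on $[0,1]^d$. (ii) $|Y|\le1$, and $p\le\pi_b\le1-p$ for a fixed $p\in(0,1/2]$. (iii) $\tau$ lies in a $\beta$-Hölder ball of fixed radius.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm, $u_\pm=\max(\pm u,0)$, and $\nabla^j$ for any partial derivative of order $j$. A *dyadic* number is a power of $1/2$. For dyadic $r$, the *$r$-cubes* are the cells of the regular grid of side $r$.

**Model class.** For an integer $s>\beta$, let
$$\mathcal G=\{g\in W^{s,\infty}([0,1]^d):\ \|\nabla^jg\|_\infty\le1\text{ for }0\le j\le s\}.$$
The model is smoother than the truth. This is the over-regularized situation for which retargeting was designed.

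### 3.2 Mathematical preliminaries

**PT-CATE.** Put $\lambda=\gamma/(1-\gamma)$. Up to a positive factor and an additive constant, the objective of [1] is
$$L(g)=\|g-\tau\|^2+\lambda\int\big[\tau_-\mathbf 1(g>0)+\tau_+\mathbf 1(g\le0)\big].$$
The integral is the regret of the policy $\mathbf 1(g>0)$. To avoid assuming that $L^*=\inf_{\mathcal G}L$ is attained, we also use
$$\bar L(g)=\|g-\tau\|^2+\lambda\int\big[\tau_-\mathbf 1(g>0)+\tau_+\mathbf 1(g<0)\big],$$
which charges no regret where $g=0$.

**Lemma 3.2** (Relaxation). *Every $g\in\mathcal G$ is a uniform limit of functions $g_k\in\mathcal G$ with $L(g_k)\to\bar L(g)$. The minimum of $\bar L$ over $\mathcal G$ is attained and equals $L^*$. The set $\mathcal S$ of its minimizers consists of the uniform limits of minimizing sequences of $L$.*

*Proof.* See Appendix A.1.

In particular, $\mathcal S$ contains every PT-CATE.

**Estimation error.** We measure the error of an estimate $f$ by the Moreau envelope of the excess loss,
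$$\mathcal E(f)=\inf_{g\in\mathcal G}\big\{\|f-g\|^2+L(g)-L^*\big\}.$$
This error is small when $f$ is close to *some* nearly optimal function. It forgives ties between solutions, and it does not examine the decisions of $f$. By Lemma 3.2,
$$\mathcal E(f)\le\operatorname{dist}(f,\mathcal S)^2,\qquad\text{and}\qquad\mathcal E(f)\le\bar L(f)-L^*\ \text{ if }f\in\mathcal G.\tag{1}$$
Conversely, suppose the growth condition $L(g)-L^*\ge\kappa\operatorname{dist}(g,\mathcal S)^2$ holds on $\mathcal G$. The triangle inequality then gives $\mathcal E(f)\ge\frac{\kappa}{1+\kappa}\operatorname{dist}(f,\mathcal S)^2$. The condition holds with $\kappa=1$ if $\gamma=0$ or $\tau\in\mathcal G$. In these cases $\mathcal E$ is the usual squared error, up to a factor of two.

**Minimax risk.** Let $R_n(\gamma)=\inf_{\hat g}\sup_{\mathcal P_\beta}\mathbb E\,\mathcal E(\hat g)$, where estimators may use $\pi_b$. Projection onto the convex set $\mathcal G$ does not increase distances. Projecting a rate-optimal CATE estimate [3] therefore gives
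$$R_n(0)\lesssim n^{-2\beta/(2\beta+d)}.\tag{2}$$

### 3.3 Research questions

> ① *Does minimizing the empirical PT-CATE objective recover the PT-CATE?*

> ② *What is the best possible rate $R_n(\gamma)$ for $0<\gamma<1$, and which learner attains it?*

## 4 Estimating the retargeted CATE

We answer ① in Sec. 4.1 and ② in Secs. 4.2 and 4.3. Throughout, $\gamma\in(0,1)$ is fixed and
$$\rho_n=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}.$$

### 4.1 Inconsistency of direct minimization

Let $W$ be a bounded pseudo-outcome with $\mathbb E[W\mid X]=\tau(X)$. The empirical objective of [1] with a constant sigmoid sharpness $\alpha_n$ is equivalent to
$$\hat L_n(g)=\frac1n\sum_{i=1}^n\Big[(W_i-g(X_i))^2+\lambda (W_i)_+-\lambda W_i\,\sigma(\alpha_ng(X_i))\Big].$$
We allow $\alpha_n=\infty$, meaning the exact indicator $\mathbf 1(g>0)$. Define
$$\Gamma(x)=\min\big\{\mathbb E[W_+\mid X=x],\ \mathbb E[W_-\mid X=x]\big\}.$$

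**Theorem 4.1** (Direct retargeting adds an $\ell_0$ penalty). *Let $\alpha_nn^{-s/d}\to\infty$, and let $\hat g_n$ minimize $\hat L_n$ over $\mathcal G$ up to $o(1)$. Then the uniform distance from $\hat g_n$ to*
$$\operatorname*{arg\,min}_{g\in\mathcal G}\Big\{\bar L(g)+\lambda\int\Gamma\,\mathbf 1(g\ne0)\Big\}$$
*tends to zero in probability.*

*Proof.* See Appendix A.2.

**Interpretation.** Wherever the fit is zero, it can match the signs of the noisy pseudo-outcomes at no cost. The limit thus depends on the choice of pseudo-outcome, although the population objective does not.

For example, consider the randomized trial
$$\pi_b=\tfrac12,\qquad Y\in\{-1,1\},\qquad\mathbb E[Y\mid X,A]=(A-\tfrac12)\tau(X).\tag{3}$$
The inverse propensity weighted (IPW) and doubly robust (DR) pseudo-outcomes both equal $2(2A-1)Y$. If $\tau\equiv t\in(0,1]$, the model is well specified, the PT-CATE is $t$, and $\Gamma=1-t/2$. The limiting integrand equals $t^2$ where $g=0$ and is at least $\lambda\Gamma$ elsewhere. So $\hat g_n\to0$ whenever $t^2<\lambda(1-t/2)$. At $\gamma=1/2$, **every constant effect $t\le3/4$ is estimated as zero in the limit.**

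### 4.2 A lower bound for all estimators

The next result holds beyond the ball $\mathcal G$. Call a class *admissible* if

- it is bounded in $W^{s,\infty}$;
- it contains a positive constant and is closed under multiplication by numbers in $[0,1]$; and
- the positive multiples of its elements are dense in $C([0,1]^d)$.

Examples are $\mathcal G$ and Gaussian kernel balls with a bounded intercept. Another is the class of tanh networks with one hidden layer of arbitrary width, bounded inner weights and biases, and $\ell_1$-bounded outer weights.

**Theorem 4.2** (Lower bound). *Define $\mathcal E$ with any admissible class in place of $\mathcal G$. There is $c>0$, not depending on $\gamma$, such that for all large $n$ every estimator satisfies*
$$\sup_{\mathcal P_\beta}\mathbb E\,\mathcal E(\hat g)\ge c\lambda\rho_n.$$
*This holds already within the randomized trials (3).*

*Proof.* See Appendix A.3.

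**Interpretation.** No choice of pseudo-outcome, indicator approximation or optimizer restores the rate (2). Increasing $s$ does not help either. For $\mathcal G$, the first inequality in (1) gives the same lower bound for the squared distance to $\mathcal S$.

### 4.3 A rate-optimal learning algorithm

**Basic idea.** On a cube $Q$ where $g$ has a constant sign, the regret is one of the two numbers $\int_Q\tau_\pm$. These can be estimated more accurately than $\tau$ itself. The obstacle is that a function in $\mathcal G$ can change sign in every cube. Soft-thresholding would remove small oscillations, but it destroys smoothness when $s\ge2$. We need a replacement that keeps *exactly* the same derivative bounds.

**Lemma 4.3** (Flattening). *Let $0<q<s$. There is $c>0$ such that the following holds for all sufficiently small dyadic $H$. Every $g\in\mathcal G$ has a modification $g^\flat=(1-\omega)g\in\mathcal G$, with $0\le\omega\le1$, such that*

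1. *$\|g^\flat-g\|_\infty\le H^q$;*
2. *outside a family of $H$-cubes of total volume at most $H^c$, on each $H$-cube either $g$ has no zero or $g^\flat$ vanishes identically.*

*Proof.* See Appendix A.4.

**Algorithm.** Fix $\beta<q_0<q<s$ and a dyadic $H\asymp\rho_n^{1/q_0}$.

- **Step 1 (local estimates):** From the pseudo-outcomes, compute the estimates $\hat\tau$ of $\tau$ and $\hat a$ of $|\tau|$ defined in Appendix A.5. For each $H$-cube $Q$, put $\hat m_Q^\pm=\frac12\int_Q(\hat a\pm\hat\tau)$.
- **Step 2 (labelings):** A *labeling* $z$ of $g\in\mathcal G$ assigns one of the symbols $+,-,0,*$ to each $H$-cube. The first three require $g\ge0$, $g\le0$ and $g=0$ on the cube, respectively. The union $U_z$ of the cubes labeled $*$ must have volume at most $(\log n)^{-2}$.
- **Step 3 (retargeting):** Output the function $\hat g$ from a pair $(g,z)$ that minimizes
$$\hat F(g,z)=\|g\|^2-2\langle\hat\tau,g\rangle+\lambda\Big[\sum_{z_Q=+}\hat m_Q^-+\sum_{z_Q=-}\hat m_Q^++\int_{U_z}\big(\hat\tau_-\mathbf 1(g>0)+\hat\tau_+\mathbf 1(g<0)\big)\Big].$$

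A minimizer exists: there are finitely many $z$, and each gives a lower semicontinuous problem on a compact set.

**Theorem 4.4** (Error rate). *Suppose the pseudo-outcomes are i.i.d. and uniformly bounded, and $\|\mathbb E[W\mid X=\cdot\,]-\tau\|_\infty=o(\rho_n)$ uniformly over $\mathcal P_\beta$. There is $C$, not depending on $\gamma$, such that for all large $n$,*
$$\sup_{\mathcal P_\beta}\mathbb E\,\mathcal E(\hat g)\le\sup_{\mathcal P_\beta}\mathbb E\big[\bar L(\hat g)-L^*\big]\le C\lambda\rho_n.$$

*Proof.* See Appendix A.5.

With known $\pi_b$, the IPW pseudo-outcome has no bias. With unknown $\pi_b$, one can use the DR pseudo-outcome with bounded, clipped nuisance estimates from an independent sample. Conditionally on that sample, the bias condition holds if $\|\hat\pi_b-\pi_b\|_\infty\max_a\|\hat\mu_a-\mu_a\|_\infty=o(\rho_n)$. Theorems 4.2 and 4.4 together answer ②.

**Corollary 4.5** (Minimax rate). *For every $d\ge1$, $\beta>0$, integer $s>\beta$ and $\gamma\in(0,1)$, and all $n\ge n_0(\gamma)$,*
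$$R_n(\gamma)\asymp\frac{\gamma}{1-\gamma}\;n^{-\frac{\beta}{2\beta+d}}\,(\log n)^{-\frac{\beta+d}{2\beta+d}},$$
*with constants that do not depend on $\gamma$.*

## 5 Discussion

Up to logarithms, an accuracy that takes $n$ observations for the whole CATE takes $n^2$ observations for its retargeted summary.

**Limitations:** The rate is a worst case over $\mathcal P_\beta$. Our learner uses $\beta$ and the covariate distribution, and we do not claim that it runs in polynomial time. Turning its guarantee into a bound on $\operatorname{dist}(\hat g,\mathcal S)$ requires a growth condition as in Sec. 3.2. Theorem 4.1 concerns near-global minimizers with a sharp indicator. It does not describe the gradient-trained algorithm of [1], although Theorem 4.2 does apply to that algorithm as an estimator of these targets.

**Future work:** We leave open the case $\beta\ge s$, weights $\gamma_n\to0$, and the effect of a margin condition.

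**Conclusion:** Retargeting can improve the decisions of a restricted model in the population, but it makes the reported effect curve polynomially harder to estimate.

## Appendix A: Proofs

We use the following interpolation inequality. If $g$ lies in a bounded subset of $W^{s,\infty}$ and $Q\subset[0,1]^d$ is a cube of side $r$, then
$$\sup_Q|\nabla^jg|\lesssim r^{-j}\Big(\frac1{|Q|}\int_Qg^2\Big)^{1/2}+r^{s-j},\qquad0\le j\le s.\tag{4}$$
It follows from Taylor's theorem and the equivalence of norms on polynomials of degree less than $s$.

### A.1 Proof of Lemma 3.2

Choose a polynomial within $\varepsilon$ of $\tau$ in the uniform norm. Its policy has regret at most $\varepsilon$, and some positive multiple $\varphi$ of it lies in $\mathcal G$. Put $g_u=(1-u)g+u\varphi\in\mathcal G$. As $u\downarrow0$, the policy of $g_u$ converges pointwise to that of $g$ on $\{g\ne0\}$. It equals that of $\varphi$ on $\{g=0\}$. By dominated convergence, $\lim L(g_u)$ lies between $\bar L(g)$ and $\bar L(g)+\lambda\varepsilon$. This proves the first claim.

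The class $\mathcal G$ is compact in the uniform norm, $\bar L$ is lower semicontinuous by Fatou's lemma, and $\bar L\le L$. The remaining claims follow. ∎

### A.2 Proof of Theorem 4.1

Since $\mathbb E[W_\pm\mid X]=\tau_\pm+\Gamma$, the limiting objective differs by a constant from
$$M(g)=\mathbb E\big[(W-g)^2+\lambda W_-\mathbf 1(g>0)+\lambda W_+\mathbf 1(g<0)\big].$$
It is lower semicontinuous, so it has a minimizer $g\in\mathcal G$. The decision part of each summand of $\hat L_n$ equals $\lambda W_-\sigma+\lambda W_+(1-\sigma)$, a sum of nonnegative terms.

**Upper limit.** Choose $r_n=o(n^{-1/d})$ and $u_n\downarrow0$ with $\alpha_nu_nr_n^s\to\infty$. Call $X_i$ *isolated* if no other sample point lies within distance $2r_n$. The expected fraction of non-isolated points is $O(nr_n^d)=o(1)$. A sum of disjoint smooth bumps gives $\varphi_n\in\mathcal G$ with $\varphi_n(X_i)=c\,r_n^s\operatorname{sgn}(W_i)$ at all isolated points.

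Put $g_n=(1-u_n)g+u_n\varphi_n$. At isolated points where $g=0$, the decision loss of $g_n$ tends to zero uniformly. On $\{|g|>\varepsilon\}$, we have $\sigma(\alpha_ng_n)\to\mathbf 1(g>0)$ uniformly. The measure of $\{0<|g|\le\varepsilon\}$ vanishes as $\varepsilon\to0$. Hence $\hat L_n(g_n)\to\min M$ in probability.

**Lower limit.** Almost surely, the law of large numbers holds for all the functions
$$(W-f)^2+\lambda W_-\mathbf 1(f>\varepsilon)+\lambda W_+\mathbf 1(f<-\varepsilon),$$
with $f$ in a countable dense subset of $\mathcal G$ and $\varepsilon>0$ rational. Suppose $\hat g_n\to g'$ uniformly along a subsequence, and take $\|f-g'\|_\infty<\varepsilon/3$. Eventually $\hat g_n>\varepsilon/3$ on $\{f>\varepsilon\}$, and this set contains $\{g'>2\varepsilon\}$. The same holds with signs reversed. Letting $\varepsilon\to0$ gives $\liminf\hat L_n(\hat g_n)\ge M(g')$.

Every subsequence has a further subsequence along which the upper limit holds almost surely. Along it, all cluster points of $\hat g_n$ minimize $M$. Compactness of $\mathcal G$ completes the proof. ∎

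### A.3 Proof of Theorem 4.2

**Step 1: two priors.** Let $K$ be the smallest even integer above $8\log n$. By [11, Lemma 1] and Bernstein's theorem on polynomial approximation of $|u|$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $K$ and
$$\int|u|\,d\nu_1-\int|u|\,d\nu_0\gtrsim1/K.$$

Fix smooth functions $\psi,\chi$ with compact support in $(0,1)^d$. We require $\psi\not\equiv0$, $|\psi|\le1$ and $\int\psi=0$. We require $\chi\ge0$, $\int\chi=1$ and $\operatorname{supp}\chi\subset\{x_1>1/2\}$. Write $\psi_Q,\chi_Q$ for their copies on a cube $Q$, with unchanged heights.

Let $h$ be the largest dyadic number with $nh^{2\beta+d}\le\log n$. For a small constant $c_0\le1$, put
$$\delta=c_0h^\beta,\quad m_i=\tfrac14\delta\|\psi\|_1\int|u|\,d\nu_i,\quad t^2=\tfrac\lambda2(m_0+m_1),\quad\Delta=\tfrac\lambda2(m_1-m_0).$$
Then $\Delta\ge c\lambda\rho_n$ with $c$ independent of $\gamma$, and $\delta/\log n\lesssim\Delta\le t^2\lesssim\delta$. Let $\ell$ be the smallest dyadic number with $c_0\ell^\beta\ge t$, and take a dyadic $r\asymp t^{1/s}$. The ratios $\delta/t$, $h/\ell$ and $\ell/r$ all decay polynomially in $n$. For the last ratio, this uses $s>\beta$.

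On each $\ell$-cube $Q$, define
$$\tau=t\chi_Q+\delta\sum_Iu_I\psi_I,$$
where $I$ ranges over the $h$-cubes in the half of $Q$ with smaller $x_1$. Under prior $i$, the $u_I$ are independent with law $\nu_i$. The bumps have disjoint supports, and each coefficient is at most $c_0$ times the side length to the power $\beta$. So $\tau$ lies in the Hölder ball if $c_0$ is small. Also $\|\tau\|_\infty\lesssim t$, and $\tau$ has average $t$ on every $Q$. The data are generated by (3).

Let $m_Q$ be the average of $\tau_-$ on $Q$. The average of $\tau_+$ is then $m_Q+t$. Under prior $i$, $m_Q$ has mean $m_i$ and standard deviation $O(\delta(h/\ell)^{d/2})=o(\Delta)$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_Q|Q|\,|m_Q-m_i|=o(\Delta).\tag{5}$$

**Step 2: the priors are indistinguishable.** Given $X$, the sign $S=(2A-1)Y$ has mean $\tau(X)/2$ and is independent of $A$. Condition on all covariates. The data in different cubes $I$ are then independent, and the data outside these cubes have the same law under both priors.

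In a cube $I$ with $N$ observations, the likelihood relative to fair signs is $\prod_k(1+S_k\delta u_I\psi_I(X_k)/2)$. Expand it in the orthonormal products of the $S_k$. Terms of degree at most $K$ have the same mean under both priors. The squared $L^2$ distance between the two mixture densities is therefore at most $4\sum_{k>K}\binom Nk\delta^{2k}$.

We have $\mathbb E\binom Nk\le(nh^d)^k/k!$ and $nh^d\delta^2\le\log n$. Summing over cubes and using Jensen's inequality, the total variation distance between the two laws of the sample is at most
$$h^{-d}\Big(\sum_{k>K}\frac{(\log n)^k}{k!}\Big)^{1/2}\lesssim h^{-d}n^{-4}=o(1).$$

**Step 3: the targets are separated.** Put $\|f\|_\Delta^2=\int\min(f^2,\Delta)$. The functional $\|\cdot\|_\Delta$ satisfies the triangle inequality. Let $f_0\equiv t$ and $f_1\equiv0$. We claim that under prior $i$ and on the event (5), uniformly over the class,
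$$L(g)-L^*\ge\|g-f_i\|_\Delta^2-o(\Delta).\tag{6}$$

By admissibility, the class contains arbitrarily small functions with arbitrarily small regret. For large $n$, it also contains the constant $t$. Hence
$$L^*-\|\tau\|^2\le\min\{0,\ \lambda m_i-t^2+o(\Delta)\}.\tag{7}$$
Claim (6) is trivial if $L(g)-L^*\ge\Delta$. Otherwise $\|g-\tau\|^2\le\|\tau\|^2+\Delta$, so $\|g\|\lesssim t$.

Let $\operatorname{osc}(x)$ be the oscillation of $g$ on the $\ell$-cube containing $x$. Applying (4) with $j=1$ on each $r$-cube gives
$$\|\operatorname{osc}\|\lesssim\ell\,(r^{-1}\|g\|+r^{s-1})\lesssim(\ell/r)\,t,\qquad\text{so}\qquad t\|\operatorname{osc}\|=o(\Delta).$$
Let $v=g$ on the $\ell$-cubes where $g$ has no zero, and $v=0$ on the others. Then $|v-g|\le\operatorname{osc}$. Since $\tau-t$ has mean zero on each $\ell$-cube, $\int\tau g=t\int g+o(\Delta)$. On a cube where $g$ has no zero, the regret is at least $|Q|m_Q$. With (5), this gives
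$$L(g)-\|\tau\|^2\ge\int\big[v^2-2tv+\lambda m_i\mathbf 1(v\ne0)\big]-o(\Delta).$$
Now use (7) together with $\lambda m_0=t^2-\Delta$ and $\lambda m_1=t^2+\Delta$. Up to $o(\Delta)$,
$$L(g)-L^*\ge\begin{cases}\int\big[(v-t)^2\mathbf 1(v\ne0)+\Delta\mathbf 1(v=0)\big],&i=0,\\[2pt]\int\big[(v-t)^2+\Delta\big]\mathbf 1(v\ne0),&i=1.\end{cases}$$
In both cases the right side is at least $\|v-f_i\|_\Delta^2$. Since $\|v-g\|=o(\sqrt\Delta)$ and $\|\cdot\|_\Delta\le\sqrt\Delta$, this proves (6).

**Step 4: conclusion.** By (6) and the triangle inequality, every $f$ satisfies $2\mathcal E(f)\ge\|f-f_i\|_\Delta^2-o(\Delta)$ on the event (5). Since $t^2\ge\Delta$,
$$\|f-f_0\|_\Delta^2+\|f-f_1\|_\Delta^2\ge\tfrac12\|f_0-f_1\|_\Delta^2=\Delta/2.$$
Both terms on the left are at most $\Delta$. By Step 2, the two Bayes risks of any estimator therefore sum to at least $\Delta/4-o(\Delta)$. ∎

### A.4 Proof of Lemma 4.3

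Shrinking $g$ by a small factor creates slack in its derivative bounds. At each scale on which $g$ is flat, we use this slack to shrink further.

**Step 1: parameters.** Put $\eta=H^q$, and let $R$ be the largest dyadic number with $R^s\le\eta$. Let $\Lambda\ge1$ and $\epsilon=c_1/\Lambda$. Let $b$ be the least power of two above $\max(4,C_1\epsilon^{-s})$. The constants $c_1\le1$ and $C_1$ depend only on $d,s$ and are fixed below. Put $N=\lfloor\log_b(R/H)\rfloor$. For small $H$,
$$N\ge\frac{(1-q/s)\log(1/H)}{2\log b}.$$
Since $\Lambda/\log b\to\infty$ as $\Lambda\to\infty$, we can fix $\Lambda$, independently of $H$ and $g$, so that
$$2^{-d-2}N\Lambda\ge\log(1/\eta).\tag{8}$$

Consider the tree of grid cubes with sides $Rb^{-k}$, $0\le k\le N$. Call a cube $Q$ of side $r$ at a level $k<N$ *flat* if $\sup_Q|g|\le(\epsilon r)^s$.

If $Q$ is flat, applying (4) on subcubes of side $\epsilon r$ gives
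$$|\nabla^jg|\lesssim(\epsilon r)^{s-j}\quad\text{on }Q,\qquad0\le j\le s.\tag{9}$$
If $Q$ is not flat and $m=\sup_Q|g|$, then (4) gives $|\nabla g|\lesssim\epsilon^{-s}m/r$ on $Q$. For $C_1$ large, $g$ therefore has no zero on a child of $Q$ whose closure contains a maximizer of $|g|$.

**Step 2: the cutoff.** Let $\zeta_Q\ge0$ be a rescaled copy of a fixed smooth bump. It is supported in the interior of $Q$ and equals $1$ on the *center* of $Q$, the concentric cube of half the side. Fix a smooth $\phi:\mathbb R\to(0,1]$ with $\phi(u)=e^u$ for $u\le-1$ and $\phi(u)=1$ for $u\ge0$. Then $|\phi^{(j)}|\lesssim\phi$ for $j\le s$. Define
$$\omega=\phi\Big(\log\eta+\Lambda\sum_{Q\text{ flat}}\zeta_Q\Big).$$
Outside the flat cubes, $\omega=\eta$. Inside them, $|g|\le R^s\le\eta$. So $|\omega g|\le\eta$, which is property 1.

**Step 3: $g^\flat\in\mathcal G$.** Outside the flat cubes, $\omega$ is locally constant and the derivative bounds are clear. At any other point, let $r$ be the side of the smallest flat cube containing it. At most one bump per level is active, so the sum of bumps has $j$th derivatives $O(r^{-j})$ for $j\ge1$. The chain rule gives $|\nabla^j\omega|\lesssim\omega(\Lambda/r)^j$, with a constant depending only on $d,s$. By Leibniz's rule, (9) and $\epsilon r\le1$, for $k\le s$ and almost everywhere,
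$$|\nabla^kg^\flat|\le1-\omega+C\omega\sum_{j=1}^k(\Lambda/r)^j(\epsilon r)^{s-k+j}\le1-\omega+C\omega\sum_{j=1}^kc_1^j.$$
This is at most $1$ when $c_1$ is small.

**Step 4: property 2.** Follow a uniform random point down the tree, through cubes $Q_0\supset\dots\supset Q_N$. Given the past, the next child is uniform. From a flat cube, it lies in the center with probability $2^{-d}$. From a non-flat cube, it is a designated zero-free child with probability $b^{-d}$. The outcomes of the steps of each kind can thus be realized as an initial segment of an i.i.d. Bernoulli sequence.

One of the two kinds occurs at least $N/2$ times. By Hoeffding's inequality, one of the following holds except with probability $2e^{-c'N}\le H^c$:

- The path enters a zero-free child. Then $g$ has no zero on $Q_N$.
- The cube $Q_N$ lies in the centers of at least $2^{-d-2}N$ flat cubes. Then $\omega=1$ on $Q_N$ by (8).

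Since $Q_N$ is a union of $H$-cubes, property 2 follows. ∎

### A.5 Proof of Theorem 4.4

**Step 1: the local estimates.** Write $\theta=\mathbb E[W\mid X=\cdot\,]$. Let $P_r$ be the orthogonal projection onto functions that are polynomials of degree less than $s$ on each $r$-cube. Its kernel $P_r(x,x')$ is $O(r^{-d})$ and vanishes unless $x,x'$ share an $r$-cube. By Taylor's theorem, $\|P_r\tau-\tau\|_\infty\lesssim r^\beta$, and $\|P_rg-g\|_\infty\lesssim r^s$ for $g\in\mathcal G$.

Put $K=c_*\log n$, with $c_*\in(0,1]$ chosen below. Let $h$ be the largest dyadic number with $nh^{2\beta+d}\le K$, and put $\Omega=K/h^\beta$. Then
$$\Omega^2/(nh^d)\asymp K,\qquad1/\Omega\asymp c_*^{-(\beta+d)/(2\beta+d)}\rho_n.$$
Since $q_0>\beta$, we have $h/H\le n^{-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Until $c_*$ is chosen, no constant depends on it.

Let $J$ be the least integer with $K2^{-J\beta}\le1$. For $1\le j\le J$, put $w_j=(P_{2^{-j}h}-P_{2^{1-j}h})\theta$. The bias assumption gives $\Omega\|w_j\|_\infty\le C_0K2^{-j\beta}$ for some $C_0\ge1$. Set $k_j=\lceil e^2C_0K2^{-j\beta}\rceil$. Then
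$$k_j\asymp K2^{-j\beta},\qquad\sum_jjk_j\lesssim K,\qquad\sum_je^{-k_j}\lesssim1.\tag{10}$$

Split the data into independent subsamples of Poisson sizes. A base sample has mean size $n/4$. For each $j$, there are $k_j$ further samples of mean size $n_j=2^{-j-2}n/k_j$. The total mean is at most $n/2$. If the total size exceeds $n$, output $\hat g=0$. This event has exponentially small probability and the loss is bounded, so we ignore it.

From the base sample, define
$$\hat\tau(x)=\frac4n\sum_iW_iP_h(x,X_i),\qquad T_0(x,\xi)=\prod_i\Big(1+\frac{4\mathrm i\xi}nW_iP_h(x,X_i)\Big).$$
From the $l$th sample at level $j$, define $\hat w_{j,l}(x)=n_j^{-1}\sum_iW_i(P_{2^{-j}h}-P_{2^{1-j}h})(x,X_i)$. This is unbiased for $w_j(x)$. Finally, put
$$T_j(x,\xi)=\sum_{k=0}^{k_j}\frac{(\mathrm i\xi)^k}{k!}\prod_{l\le k}\hat w_{j,l}(x),\qquad\hat a(x)=\frac2\pi\int_{1/\Omega}^\Omega\frac{1-\operatorname{Re}\prod_{j=0}^JT_j(x,\xi)}{\xi^2}\,d\xi.$$

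**Step 2: bias of $\hat a$.** Fix $x$ and write $y=\xi/\Omega\le1$. A Poisson sample of mean size $N$ satisfies $\mathbb E\prod_i(1+Z_i)=\exp(N\mathbb EZ)$. Hence $\mathbb ET_0=e^{\mathrm i\xi P_h\theta}$. For $j\ge1$, Taylor's theorem gives
$$|\mathbb ET_j-e^{\mathrm i\xi w_j}|\le\frac{|\xi w_j|^{k_j+1}}{(k_j+1)!}\le y^2e^{-k_j}.$$
By independence and (10), $\mathbb E\prod_jT_j=e^{\mathrm i\xi u}+O(y^2)$, where $u=P_{2^{-J}h}\theta(x)=\tau(x)+O(1/\Omega)$.

We have $|u|=\frac2\pi\int_0^\infty(1-\cos\xi u)\,\xi^{-2}d\xi$. Since $u$ is bounded, restricting the integral to $[1/\Omega,\Omega]$ changes it by $O(1/\Omega)$. Therefore
$$\big|\mathbb E\hat a(x)-|\tau(x)|\big|\lesssim1/\Omega.$$

**Step 3: variance of $\hat a$.** The same Poisson formula gives
$$\mathbb E|T_0-\mathbb ET_0|^2\le e^{CKy^2}-1\le y^2e^{CK}.$$
For $j\ge1$,
$$\Omega^2\,\mathbb E\hat w_{j,l}^2\lesssim k_j^2+\frac{\Omega^22^{jd}}{n_jh^d}\lesssim k_j^2\,2^{j(d+1+\beta)}.$$
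By independence of the subsamples and Minkowski's inequality,
$$(\mathbb E|T_j-1|^2)^{1/2}\le y\sum_{k=1}^{k_j}\frac{(e^{Cj}k_j)^k}{k!}\le y\,e^{C'jk_j}.$$
Expand $\prod_jT_j$ in the independent differences $T_0-\mathbb ET_0$ and $T_j-1$. Since $|\mathbb ET_0|=1$, (10) bounds the standard deviation of the product by $ye^{CK}$. So $\hat a(x)$ has standard deviation $O(n^{Cc_*}\log n/\Omega)$.

By Poisson sampling, the restrictions of $\hat a$ to different $h$-cubes are independent. Averaging over an $H$-cube thus multiplies this bound by $(h/H)^{d/2}\le n^{-\varepsilon d/2}$. Now fix $c_*$ with $Cc_*<\varepsilon d/2$. Together with Step 2, this gives
$$\mathbb E\sum_Q\Big|\int_Q(\hat a-|\tau|)\Big|\lesssim\rho_n,\tag{11}$$
where the sum is over $H$-cubes. For the linear estimate $\hat\tau$, the kernel bounds and $P_HP_h=P_H$ give
$$\begin{aligned}\mathbb E\|\hat\tau-\tau\|&\lesssim h^\beta+(nh^d)^{-1/2}+\rho_n\lesssim\rho_n\log n,\\ \mathbb E\|P_H(\hat\tau-\tau)\|&\lesssim(nH^d)^{-1/2}+\|\theta-\tau\|=o(\rho_n).\end{aligned}\tag{12}$$

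**Step 4: uniform accuracy of the criterion.** Define $F$ like $\hat F$, with $\tau$ in place of $\hat\tau$ and $\int_Q\tau_\pm$ in place of $\hat m_Q^\pm$. We bound the three parts of $\hat F-F$ uniformly in $(g,z)$.

- For the inner product, $|\langle\hat\tau-\tau,g\rangle|\lesssim\|P_H(\hat\tau-\tau)\|+H^s\|\hat\tau-\tau\|$. This has expectation $o(\rho_n)$ by (12).
- The cubes labeled $\pm$ contribute at most $\lambda\sum_Q|\int_Q(\hat a-|\tau|)|+\lambda\|P_H(\hat\tau-\tau)\|$. This has expectation $O(\lambda\rho_n)$ by (11) and (12).
- By Cauchy–Schwarz, $U_z$ contributes at most $\lambda\|\hat\tau-\tau\|/\log n$. This has expectation $O(\lambda\rho_n)$ by (12).

Hence $\mathbb E\sup|\hat F-F|\le C\lambda\rho_n+o(\rho_n)$.

**Step 5: comparison with the optimum.** Every labeled function satisfies $\bar L(g)\le F(g,z)+\|\tau\|^2$. Take $g^*\in\mathcal S$, and let $g^\flat$ be its flattening from Lemma 4.3. If $g^*$ has no zero on a cube, label the cube with the sign of $g^*$. Label a remaining cube $0$ if $g^\flat$ vanishes on it, and $*$ otherwise. For large $n$ we have $H^c\le(\log n)^{-2}$, so this is a labeling $z^\flat$ of $g^\flat$.

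The function $g^\flat$ is pointwise a nonnegative multiple of $g^*$. On every cube, the regret term of $F(g^\flat,z^\flat)$ is therefore at most that of $\bar L(g^*)$. The squared errors differ by $O(H^q)=o(\rho_n)$. Consequently,
$$\bar L(\hat g)\le F(g^\flat,z^\flat)+\|\tau\|^2+2\sup|\hat F-F|\le L^*+o(\rho_n)+2\sup|\hat F-F|.$$
Taking expectations and applying (1) completes the proof. ∎
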